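# The Worst-Case Cost of Boolean Atoms in Tensor Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors with Boolean factors can be estimated by penalizing an atomic norm whose atoms have one Boolean factor and two unit factors. For a $d\times d\times d$ tensor with $R$ components, Chang, Zheng, Yen, Ravikumar and Yu state that this estimator has squared error $O(Rd)$ in units of the noise variance. We show that this rate fails in the worst case, however the Boolean vectors are weighted and the penalty is tuned. If an atom's weight depends only on its mode and its number of ones, the best worst-case risk over their model is $\Theta(Rd^2)$ for $2\le R\le d$. This is the rate of a plain matrix unfolding. If the Boolean mode is known and the weight is a concave nondecreasing function of the number of ones, the best risk for $2\le R\le\log_2 d$ is $2^{R/2}d^{3/2}$, up to a factor $O(\log^2 d)$. Arbitrary weights still give risk $\Omega(d\min\{2^R,d\})$. These three lower bounds hold at identifiable tensors, in the limit of high signal-to-noise ratio. The real factors of these tensors are allowed to be ill conditioned.

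## 1 Introduction

In a tensor decomposition, a Boolean factor records where a latent component is switched on. Chang et al. [1] fit such decompositions through a convex program. Its regularizer is the atomic norm generated by rank-one tensors with a Boolean factor in one of the three modes. Their Theorem 4 states that $S$ samples with Gaussian noise of variance $\sigma^2$ give squared error $O_p(\sigma^2Rd/S)$, where $R$ is the rank and $d$ is the side length.

Three benchmarks put this rate in context. In units of $\sigma^2/S$, rank-constrained least squares achieves $O(Rd\log d)$, by the covering bounds of [4]. The tensor nuclear norm achieves $O(R^2d)$ [5]. The matrix nuclear norm of one unfolding achieves $O(Rd^2)$ [3]. None of these methods uses the Boolean structure, so one might expect a norm built from Boolean atoms to improve on both convex ones.

With the unit weights of [1], the stated rate already fails at a single atom (Section 6). That failure is caused by the unequal lengths of Boolean vectors, and it disappears for the normalized one-mode norm. The substantive question is how far the estimator can be improved by choosing its weights, of which there are $2^d-1$ in each mode.

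We answer this question for the standard normalizations, and we rule out the stated rate for all weights. The obstruction is that the cheapest representation of a low-rank tensor can involve many more atoms than the shortest one. Each of these atoms lets about $d$ coordinates of noise into the estimate. In terms of the worst-case risk under the best tuning, our results are as follows.

- **Atoms in all modes.** For $2\le R\le d$, every permutation-invariant weighting has risk $\Omega(Rd^2)$ on the model of [1], and some such weighting attains this order.
- **A known Boolean mode.** For $2\le R\le\log_2d$, every concave normalization has risk $\Omega(2^{R/2}d^{3/2})$. This covers all $\ell_p$ normalizations. Euclidean normalization matches the bound within $O(\log^2d)$, and within a constant for fixed $R$.
- **Arbitrary weights.** Every weighting has risk $\Omega(d\min\{2^R,d\})$. With a known Boolean mode and $\log_2d\le R\le d$, the best one-mode norm has risk $Rd^2$ up to a factor $O(\log d)$.

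The bounds concern the exact minimizer of the convex program and use no computational assumptions.

## 2 Related Work

**Convex tensor estimation.** Mu et al. [6] proved an $\Omega(Rd^2)$ lower bound for sums of nuclear norms of unfoldings, and Kliesch et al. [7] studied further combinations of norms. Those results concern regularizers assembled from several separate structures. The norms studied here are built directly from the rank-one terms of the model. For the tensor nuclear norm, Raskutti et al. [5] obtained the rate $O(R^2d)$ in regression, using subgradients found by Yuan and Zhang [8]. Our upper bound adapts that construction. Chandrasekaran et al. [3, §4.4] bound sample complexity from below by finding tangent spaces of atoms inside the tangent cone. The last step of Lemma 2 is an instance of their idea.

**Atoms with discrete factors.** The norm of [1] extends the latent feature lasso [2], and its rigidity condition follows Slawski et al. [9]. Richard et al. [10] bounded the statistical dimension of norms with sparse or sign-valued factors at single atoms. They also observed that, for their sparse trace norm, a cheapest decomposition can be longer than a shortest one. Sepehri and Harris [11] counted faces of polytopes to limit the models that the lasso can select. We know of no earlier lower bound that holds for all weightings of Boolean atoms. We borrow two classical tools: the chain decomposition behind the Lovász extension [12], and the reduction of lattice points modulo the generators of a simplicial cone [13].

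**Preliminary.** Tensors lie in $\mathbb R^{d\times d\times d}$ and are written in calligraphic letters. We view $\mathcal G$ as a trilinear form $\mathcal G(x,u,w)$, and write $\mathcal G\times_n z$ for the matrix obtained by contracting mode $n$ with $z$. An unmarked norm is Euclidean or Frobenius. Let $\mathbb B=\{0,1\}^d\setminus\{0\}$, let $|z|$ count the ones of $z$, and let $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants. Throughout, $d$ exceeds an absolute constant.

## 3 Atomic Norms with Boolean Factors

### 3.1 The Boolean Model

A *mode-$n$ atom* is a rank-one tensor with a vector $z\in\mathbb B$ in mode $n$ and unit vectors in the other two modes. Let $\Sigma_R$ be the set of linear combinations of at most $R$ atoms. Let $\Sigma_R^1$ be the subset that uses only mode-1 atoms. The model of [1] has $R$ terms per mode, so it lies between $\Sigma_R$ and $\Sigma_{3R}$.

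We call a tensor *identifiable* if it has a decomposition with at least two terms such that:

- all Boolean factors lie in the same mode;
- all three factor matrices have full column rank;
- the Boolean factors are *rigid*, meaning that their span contains no other vector of $\mathbb B$.

Such a tensor satisfies both Kruskal's condition and the rigidity condition of [1].

### 3.2 The Weighted Convex Program

A *weighting* is a triple $\omega$ of functions $\omega_n:\mathbb B\to(0,\infty)$. A mode-$n$ atom with Boolean factor $z$ has weight $\omega_n(z)$. The atomic norm and its dual are
$$
\|\mathcal W\|_\omega=\inf\Big\{\sum_k|c_k|\,\omega(\mathcal M_k):\ \mathcal W=\sum_kc_k\mathcal M_k\Big\},\qquad
\|\mathcal G\|_\omega^*=\max_{n,\,z}\frac{\|\mathcal G\times_nz\|_{\rm op}}{\omega_n(z)} .
$$
The norm of [1] has $\omega\equiv1$. A weighting is *symmetric* if $\omega_n(z)$ depends only on $n$ and $|z|$. A *one-mode norm* uses mode-1 atoms alone. It is the special case in which $\omega_2$ and $\omega_3$ equal a sufficiently large constant.

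The average of $S$ noisy copies of $\mathcal W$ is $\mathcal X=\mathcal W+\tau\mathcal E$, where $\tau=\sigma/\sqrt S$ and $\mathcal E$ has independent standard Gaussian entries. The estimator is
$$
\widehat{\mathcal W}_\lambda=\arg\min_{\mathcal V}\ \tfrac12\|\mathcal X-\mathcal V\|^2+\lambda\|\mathcal V\|_\omega .
$$
The loss is strongly convex, so restricted strong convexity holds automatically. We define the *risk* to be
$$
\tau^{-2}\,\mathbb E\inf_{\lambda\ge0}\|\widehat{\mathcal W}_\lambda-\mathcal W\|^2 .
$$
A lower bound on this quantity applies to every rule for choosing $\lambda$, including rules that depend on the data.

### 3.3 Background in Statistical Dimension

Define the normal cone and the statistical dimension by
$$
\mathsf N(\mathcal W)=\{\mathcal G:\langle\mathcal G,\mathcal W\rangle=\|\mathcal G\|^*_\omega\|\mathcal W\|_\omega\},\qquad
\delta(\mathcal W)=\mathbb E\,\operatorname{dist}^2(\mathcal E,\mathsf N(\mathcal W)).
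$$
The number $\delta(\mathcal W)$ also locates the phase transition for exact recovery from Gaussian measurements [14]. Its relation to denoising is standard [15], and we need it in the following form.

**Lemma 1.** *Let $\mathcal W\neq0$.*

*(a) The risk at $\mathcal W$ is at most $\delta(\mathcal W)$, and it tends to $\delta(\mathcal W)$ as $\tau\to0$.*

*(b) Suppose $\mathcal W$ is a combination of $r\ge2$ atoms of one mode, with linearly independent and rigid Boolean factors. For every $\delta'<\delta(\mathcal W)$ there is an identifiable $\mathcal W'$ with the same Boolean factors and $\delta(\mathcal W')>\delta'$.*

Scaling $\mathcal W$ up is equivalent to scaling $\tau$ down. Hence, for any fixed $\sigma$ and $S$, the worst-case risk over $\Sigma_R$ or $\Sigma_R^1$ equals the supremum of $\delta$ over that set.

## 4 Active Boolean Atoms

### 4.1 Reduction to Vectors

Each $\omega_n$ defines a norm and a dual norm on $\mathbb R^d$:
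$$
N_n(b)=\min\Big\{\sum_z|c_z|\,\omega_n(z):b=\sum_zc_zz\Big\},\qquad N_n^*(\beta)=\max_z\frac{|\beta\cdot z|}{\omega_n(z)} .
$$
Let $K_n$ be the unit ball of $N_n^*$. Call $z$ *active* for $b$ if it has a nonzero coefficient in some representation attaining $N_1(b)$. Let $\kappa(b)$ be the dimension of the span of the active vectors.

**Lemma 2.** *Let $\mathcal W=\sum_{s=1}^qb_s\otimes u_s\otimes w_s$, where $(u_s)$ and $(w_s)$ are orthonormal systems. Let $B$ have columns $\beta_s\in K_1$ with $\beta_s\cdot b_s=N_1(b_s)$. Assume that the norm is a one-mode norm, or that*
$$
\|B\|_{\rm op}\,\max_s\max\{N_2^*(u_s),N_3^*(w_s)\}\le1. \tag{1}
$$
*For $\mathcal G\in\mathsf N(\mathcal W)$ put $\lambda=\|\mathcal G\|_\omega^*$, $\alpha_s=\mathcal G(\cdot,u_s,w_s)$ and $H_s=\mathcal G(\cdot,\cdot,w_s)(I-u_su_s^\top)$. Then*
$$
(\alpha_s\cdot z)^2+\|H_s^\top z\|^2\le\lambda^2\omega_1(z)^2\qquad\text{for all }z\in\mathbb B. \tag{2}
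$$
*If $z$ is active for $b_s$ with coefficient $c_z$, then $\alpha_s\cdot z=\lambda\operatorname{sign}(c_z)\,\omega_1(z)$ and $H_s^\top z=0$. Consequently*
$$
\delta(\mathcal W)\ge(d-1)\sum_s\kappa(b_s). \tag{3}
$$

### 4.2 Counting Active Vectors

By binary expansion, a vector with entries in $\{0,\dots,2^R-1\}$ is a combination of $R$ Boolean vectors. The next lemma shows that its number of active vectors is typically exponential in $R$, whatever the weights are.

**Lemma 3.** *Let $\omega_1$ be arbitrary, and let $k$ be an integer with $1\le k\le d/2$. All but a fraction $0.9^d$ of the vectors $b\in\{0,\dots,32k-1\}^d$ satisfy $\kappa(b)>k$.*

## 5 Theoretical Analysis

Proofs of the lemmas and theorems are in the Appendix.

### 5.1 Atoms in All Modes

**Theorem 1 (Symmetric weights).** *Let $2\le R\le d$.*

*(a) For every symmetric weighting there is an identifiable $\mathcal W\in\Sigma_R$ with $\delta(\mathcal W)\ge cRd^2$. If $\omega_1=\omega_2=\omega_3$, it can be chosen in $\Sigma^1_R$.*

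*(b) Some symmetric weighting has $\delta(\mathcal W)\le CRd^2$ for all $\mathcal W\in\Sigma_R$.*

**Remark.** The hard tensor has a short Boolean decomposition in one mode, but the norm is attained by $\Omega(Rd)$ atoms of another mode. At rank two the risk is therefore $\Omega(d^2)$, while the tensor nuclear norm has risk $O(d)$.

### 5.2 A Known Boolean Mode

If the Boolean mode is known, the atoms of the other two modes can be discarded. A *concave normalization* is a one-mode norm with $\omega_1(z)=\varphi(|z|)$, where $\varphi$ is concave and nondecreasing on $\{0,\dots,d\}$ and $\varphi(0)=0<\varphi(1)$. Examples are $\omega_1(z)=\|z\|_p$ for $1\le p\le\infty$.

**Theorem 2 (Concave normalizations).** *Let $2\le R\le\log_2d$ and $L=\min\{2^R,\log_2d\}$.*

*(a) For every concave normalization there is an identifiable $\mathcal W\in\Sigma_R^1$ with*
$$\delta(\mathcal W)\ge c\,2^{R/2}d^{3/2}.$$

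*(b) For the one-mode norm with $\omega_1(z)=\sqrt{|z|}$, every $\mathcal W\in\Sigma_R^1$ has*
$$\delta(\mathcal W)\le CL^2\,2^{R/2}d^{3/2}.$$
*The same norm has $\delta(\mathcal W)\le Crd^2$ at every tensor of CP rank at most $r$, for every $r\ge1$.*

**Remark.** For each fixed $R\ge2$ the optimal order is $d^{3/2}$. The lower bound comes from atoms that are nearly active. If two nested active sets differ by a small block, every set between them is almost tight in (2). This leaves little room in the normal cone to absorb the noise on that block.

### 5.3 Arbitrary Weights

**Theorem 3 (All weightings).**

*(a) For every weighting and every $R\ge2$ there is an identifiable $\mathcal W\in\Sigma_R$ with*
$$\delta(\mathcal W)\ge(d-1)\min\{2^{R-5},\,d/4\}.$$
*For a one-mode norm, or if $\omega_1=\omega_2=\omega_3$, it can be chosen in $\Sigma_R^1$.*

*(b) For every one-mode norm and $\log_2d\le R\le d$, some $\mathcal W\in\Sigma^1_R$ has $\delta(\mathcal W)\ge cRd^2/\log d$.*

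**Remark.** Part (a) excludes any bound of the form $d\cdot\operatorname{poly}(R,\log d)$, even if the weights are chosen with knowledge of $R$ and $d$. Part (b) is tight within $O(\log d)$ by Theorem 2(b).

## 6 An Example with Unit Weights

For the weights used in [1], a perfectly conditioned tensor suffices.

**Proposition 4.** *Let $\omega\equiv1$ and $1\le R\le d$. Then $\mathcal W=\sum_{r\le R}e_r\otimes e_r\otimes e_r$ has $\delta(\mathcal W)\ge cRd^2$.*

*Proof.* Since $\|\mathcal W\|_\omega^*=1$, we have $\|\mathcal W\|_\omega=R$. Let $\mathcal G$ be the point of $\mathsf N(\mathcal W)$ nearest to $\mathcal E$. Put $\lambda=\|\mathcal G\|_\omega^*$, $D=\|\mathcal E-\mathcal G\|$ and $g=\langle\mathcal E,\mathcal W\rangle/\sqrt R$. From $\langle\mathcal G,\mathcal W\rangle=\lambda R$ we get $\lambda\sqrt R\le D+|g|$.

Testing $\mathcal G$ against the atoms $z\otimes e_j\otimes e_k$ gives $\sum_i|\mathcal G_{ijk}|\le2\lambda$ for all $j,k$. Hence
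$$
\sum_{ijk}|\mathcal E_{ijk}|\le2\lambda d^2+d^{3/2}D\le\frac{3d^2}{\sqrt R}\,(D+|g|).
$$
Taking expectations yields $\mathbb ED\ge\frac13\sqrt{2/\pi}\,d\sqrt R-1$. ∎

The distance to a cone is 1-Lipschitz, so it concentrates around $\sqrt{\delta}$. By the proof of Lemma 1, all our lower bounds therefore also hold with high probability as $S\to\infty$, up to constants. Thus Theorem 4 of [1] is false as stated. Its proof identifies the Boolean atomic norm with the tensor nuclear norm and treats it as decomposable.

## 7 Conclusion

No weighting of Boolean atoms gives the worst-case rate $O(Rd)$. With symmetric weights on the full model, the optimal rate is that of a matrix unfolding. With a known Boolean mode and a concave normalization, it is $d^{3/2}$ at every fixed rank $R\ge2$.

The identifiable tensors in Theorems 1–3 have nearly collinear real factors, and the bounds are approached at high signal-to-noise ratio. They do not exclude better rates under incoherence assumptions, and they say nothing about the early-stopped greedy iterates of [1]. It remains open whether asymmetric weights can beat $d^{3/2}$ at fixed rank, and whether the logarithmic gaps can be closed.

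## References

[1] S.-E. Chang, X. Zheng, I. E. H. Yen, P. Ravikumar, R. Yu. Efficient tensor decomposition with Boolean factors. arXiv:1810.04754.

[2] I. E. H. Yen, W.-C. Lee, S.-E. Chang, A. S. Suggala, S.-D. Lin, P. Ravikumar. Latent feature lasso. *ICML*, 2017.

[3] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[4] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[5] G. Raskutti, M. Yuan, H. Chen. Convex regularization for high-dimensional multi-response tensor regression. arXiv:1512.01215.

[6] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.

[7] M. Kliesch, S. J. Szarek, P. Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893.

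[8] M. Yuan, C.-H. Zhang. On tensor completion via nuclear norm minimization. *Found. Comput. Math.*, 2016.

[9] M. Slawski, M. Hein, P. Lutsik. Matrix factorization with binary components. *NIPS*, 2013.

[10] E. Richard, G. Obozinski, J.-P. Vert. Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

[11] A. Sepehri, N. Harris. The accessible lasso models. arXiv:1501.02559.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[13] M. Beck, S. Robins. *Computing the Continuous Discretely*. Springer, 2007.

[14] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[15] S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012. arXiv:1011.3027.

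## Appendix

### A. Proofs of the Lemmas

**Proof of Lemma 1.** The set $\{(\mathcal V,\mathcal G):\mathcal G\in\mathsf N(\mathcal V)\}$ is closed, since it is defined by an equation between continuous functions.

(a) Let $\mathcal G\in\mathsf N(\mathcal W)$ and $\lambda=\tau\|\mathcal G\|^*_\omega$. The estimator maps the input $\mathcal W+\tau\mathcal G$ to $\mathcal W$. Proximal maps are 1-Lipschitz, so $\|\widehat{\mathcal W}_\lambda-\mathcal W\|\le\tau\|\mathcal E-\mathcal G\|$. This proves the upper bound.

Conversely, for any $\lambda$, the optimality condition gives $\mathcal G_\tau:=(\mathcal X-\widehat{\mathcal W}_\lambda)/\tau\in\mathsf N(\widehat{\mathcal W}_\lambda)$. Also $(\widehat{\mathcal W}_\lambda-\mathcal W)/\tau=\mathcal E-\mathcal G_\tau$. Fix $\mathcal E$, and suppose this difference stays bounded along a sequence of pairs $(\tau,\lambda)$ with $\tau\to0$. Then $\widehat{\mathcal W}_\lambda\to\mathcal W$, and every limit point of $\mathcal G_\tau$ lies in $\mathsf N(\mathcal W)$. Hence
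$$
\liminf_{\tau\to0}\ \inf_\lambda\|\widehat{\mathcal W}_\lambda-\mathcal W\|/\tau\ge\operatorname{dist}(\mathcal E,\mathsf N(\mathcal W)).
$$
Fatou's lemma completes the proof.

(b) Let $\mathcal W_j\to\mathcal W$. The projections of $\mathcal E$ onto $\mathsf N(\mathcal W_j)$ are bounded, and their limit points lie in $\mathsf N(\mathcal W)$. By Fatou's lemma, $\delta$ is lower semicontinuous. Independence of the Boolean factors implies $r\le d$. An arbitrarily small perturbation therefore gives both real factor matrices full column rank. ∎

**Proof of Lemma 2.** Expanding each $b_s$ gives $\|\mathcal W\|_\omega\le\sum_sN_1(b_s)$. For the reverse inequality take $\mathcal G_0=\sum_s\beta_s\otimes u_s\otimes w_s$. Orthonormality gives
$$
\|\mathcal G_0\times_1z\|_{\rm op}=\max_s|\beta_s\cdot z|\le\omega_1(z).
$$
Under (1) we also have
$$
\|\mathcal G_0\times_2z\|_{\rm op}\le\|B\|_{\rm op}\max_s|u_s\cdot z|\le\omega_2(z),
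$$
and likewise in mode 3. A one-mode norm needs only the first bound. So $\|\mathcal G_0\|^*_\omega\le1$, and $\|\mathcal W\|_\omega=\sum_sN_1(b_s)$.

Now let $\mathcal G\in\mathsf N(\mathcal W)$. The left side of (2) equals $\|\mathcal G(z,\cdot,w_s)\|^2$, which proves (2). In particular $\alpha_s\in\lambda K_1$. Choose any cheapest representations $b_s=\sum_zc_{s,z}z$. Then
$$
\lambda\|\mathcal W\|_\omega=\langle\mathcal G,\mathcal W\rangle=\sum_{s,z}c_{s,z}\,\alpha_s\cdot z\le\lambda\sum_{s,z}|c_{s,z}|\,\omega_1(z)=\lambda\|\mathcal W\|_\omega .
$$
Equality must hold term by term, and (2) then forces $H_s^\top z=0$ for every active $z$.

It follows that $\mathsf N(\mathcal W)$ is orthogonal to all tensors $z\otimes u'\otimes w_s$ with $z$ active for $b_s$ and $u'\perp u_s$. These tensors span a space of dimension $(d-1)\sum_s\kappa(b_s)$. Projecting $\mathcal E$ onto that space gives (3). ∎

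**Proof of Lemma 3.** Write representations as $b=\sum_{a\in\pm\mathbb B}c_aa$ with $c\ge0$, where $z$ and $-z$ have the same weight. Order coefficient vectors first by the linear cost $\sum_a c_a\omega_1(a)$ and then lexicographically. This total order is preserved by translations and by positive scalings. The cheapest representations of $b$ form a nonempty polytope, so $b$ has a least representation $c(b)$. It has two properties.

1. *Its support is linearly independent.* Otherwise take a linear dependence $\eta$ on the support. For small $\varepsilon>0$, both $c(b)\pm\varepsilon\eta$ represent $b$, and one of them precedes $c(b)$.
2. *If $c'\ge0$ is supported in the support of $c(b)$, then $c'=c(b')$ for $b'=\sum_a c'_aa$.* Otherwise $c(b)+\varepsilon(c(b')-c')$ is nonnegative for small $\varepsilon>0$, represents $b$, and precedes $c(b)$.

Let $b\in\{0,\dots,32k-1\}^d$ have $\kappa(b)\le k$. By property 1, $c=c(b)$ has at most $k$ nonzero entries. On its support define
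$$
c'_a=1+\lfloor c_a/32\rfloor+\{c_a\},
$$
where $\{\cdot\}$ is the fractional part. Put $c'_a=0$ elsewhere, and let $b'=\sum_ac_a'a$.

Each $c'_a-c_a$ is an integer, so $b'\in\mathbb Z^d$. On the support we have $0<c'_a-c_a/32<2$. Since the coordinates of $b/32$ lie in $[0,k)$, those of $b'$ lie in $(-2k,3k)$. There are thus at most $(5k)^d$ possible vectors $b'$.

By property 2, $b'$ determines $c'$. It therefore determines the support of $c$, and each $\{c_a\}$ and $\lfloor c_a/32\rfloor$. This leaves at most $32^k$ possibilities for $b$. The fraction of vectors with $\kappa(b)\le k$ is at most
$$
\frac{(5k)^d\,32^k}{(32k)^d}\le\Big(\frac5{\sqrt{32}}\Big)^d<0.9^d. \qquad ∎
$$

### B. Proof of Theorem 1

Part (b) follows from the last assertion of Theorem 2(b), which is proved in Appendix C. The one-mode norm used there comes from a symmetric weighting. We now prove (a).

Choose $p\in[d/400,d/100]$ such that $p-1$ is a power of two. Let $v\in\mathbb R^d$ have its first $p$ entries equal to $1$, its last $p$ entries equal to $-1$, and all others zero. Relabel the modes so that $N_1^*(v)$ is the largest of the three numbers $N_n^*(v)$. Scale all weights by a common factor so that $N_1^*(v)=1$. This scaling does not change $\delta$.

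**Step 1: a short vector of $K_1$ with many tight constraints.** Some $z\in\mathbb B$ has $|v\cdot z|=\omega_1(z)$. Reversing its coordinates if necessary, we may assume $v\cdot z=\omega_1(z)$. Put $k=|z|$. The vector $1_{[k]}$ maximizes the inner product with $v$ among Boolean vectors with $k$ ones, so we may take $z=1_{[k]}$. Since the entries of $v$ sum to zero, $k<d$.

Let $k'$ be the median of $p$, $k$ and $d-p$. Average $v$ over $[k']$ and over its complement, to obtain
$$
\beta^0_i=\frac p{k'}\quad(i\le k'),\qquad\beta^0_i=-\frac p{d-k'}\quad(i>k').
$$
The set $K_1$ is convex and permutation invariant, so $\beta^0\in K_1$. Checking the cases $k<p$, $p\le k\le d-p$ and $k>d-p$ gives
$$\beta^0\cdot z=\min\{k,p,d-k\}=v\cdot z=\omega_1(z).$$
Moreover $\|\beta^0\|_\infty\le1$ and $p^2/d\le\|\beta^0\|^2\le p+p^2/(d-p)\le100p/99$.

Let $\ell=\lfloor p/100\rfloor$. Choose a set $J$ of $\ell$ coordinates, outside $[k']$ if $k\le d/2$ and inside $[k']$ if $k>d/2$. In the first case $J\cap[k]=\emptyset$, and in the second $J\subseteq[k]$. In both cases $\beta^0$ is constant on $J$. Let $x$ be a vertex of the nonempty polytope
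$$
\Big\{x\in\mathbb R^J:\ \sum_jx_j=0,\ \ \|x\|_\infty\le8,\ \ \beta^0+x\in K_1\Big\},
$$
and put $\beta=\beta^0+x$.

We still have $\beta\cdot z=\omega_1(z)$. By symmetry of the weights, this forces $\beta_i\ge\beta_j$ whenever $i\le k<j$. In the first case every $j\in J$ has $\beta_j\le\beta_1\le1$, so $x_j\le2$. In the second case every $j\in J$ has $\beta_j\ge\beta_d\ge-1$, so $x_j\ge-2$. Since the entries of $x$ sum to zero, both cases give $\|x\|_1\le4\ell$. This has two consequences.

First, $\|x\|^2\le32\ell$. As $x\perp\beta^0$, we get
$$
\sum_i\beta_i=0,\qquad\|\beta\|_\infty\le9,\qquad p^2/d\le\|\beta\|^2\le4p/3. \tag{4}
$$

Second, at most $\ell/2$ of the constraints $|x_j|\le8$ are tight. A vertex has $\ell$ linearly independent tight constraints. So there are at least $\ell/2-1$ linearly independent vectors $y_j\in\mathbb B$ with $|\beta\cdot y_j|=\omega_1(y_j)$. Put $b=\sum_j\operatorname{sign}(\beta\cdot y_j)\,y_j$. This representation has cost $\beta\cdot b\le N_1(b)$, so it is a cheapest one. Hence
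$$
\beta\cdot b=N_1(b),\qquad\kappa(b)\ge\ell/2-1. \tag{5}
$$

**Step 2: nearly orthogonal rearrangements.** We use the following result [16, Theorem 5.58]. Let $A$ be an $N\times q$ matrix, $q\le N$, whose columns are independent, isotropic and sub-Gaussian, and have length exactly $\sqrt N$. Then
$$\|A\|_{\rm op}\le\sqrt N+C'\sqrt q+t$$
with probability at least $1-2e^{-c't^2}$. The constants $C',c'$ depend only on the sub-Gaussian norm of the columns.

For a uniformly random permutation $\pi$, the vector $\sqrt{d-1}\,\pi\beta/\|\beta\|$ lies in the hyperplane $\mathbf 1^\perp$. It is isotropic there, because its covariance is permutation invariant and has trace $d-1$.

To bound its sub-Gaussian norm, write $\beta$ as a convex combination of vertices of $\{y:\sum_i y_i=0,\ \|y\|_\infty\le9\}$. Each vertex has $\lfloor d/2\rfloor$ entries $9$, equally many entries $-9$, and at most one zero. A random rearrangement of a vertex has the form $9\sum\pm(e_i-e_j)$, summed over a random maximum matching with independent signs. By convexity, for every $y\in\mathbb R^d$,
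$$
\mathbb E\,e^{\,y\cdot\pi\beta}\le\mathbb E\prod_{\{i,j\}}\cosh\big(9(y_i-y_j)\big)\le e^{81\|y\|^2}.
$$
By (4), the scaling factor $\sqrt{d-1}/\|\beta\|$ is at most $400$. The sub-Gaussian norm is therefore bounded by an absolute constant.

Apply the cited result in $\mathbf 1^\perp$, with $N=d-1$ and $t$ a large constant. We obtain an absolute $c_0\in(0,1/400]$ with the following property. For every $1\le q\le c_0d$ there are permutations $\pi_1,\dots,\pi_q$ such that the matrix $B$ with columns $\beta_s=\pi_s\beta$ satisfies
$$
\|B\|_{\rm op}\le1.2\,\|\beta\|\le\sqrt{2p}. \tag{6}
$$
Take $q=\min\{\lfloor R/2\rfloor,\lfloor c_0d\rfloor\}$ and $b_s=\pi_sb$. By symmetry, (5) holds for each pair $(\beta_s,b_s)$.

**Step 3: the tensor.** Let $h_1,\dots,h_q$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2(p-1)$. Define $v_s\in\mathbb R^d$ to equal $h_s$ on the first $2(p-1)$ coordinates, $+1$ and $-1$ on two further coordinates reserved for $s$, and zero elsewhere. We leave coordinate $d$ unused. The $v_s$ are orthogonal rearrangements of $v$.

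Put $u_s=w_s=v_s/\sqrt{2p}$ and $\mathcal W=\sum_sb_s\otimes u_s\otimes w_s$. Both $N_2^*(u_s)$ and $N_3^*(w_s)$ are at most $1/\sqrt{2p}$, so (6) implies (1). By (3) and (5),
$$\delta(\mathcal W)\ge q\,(\ell/2-1)(d-1)\ge cRd^2.$$

Finally, write $v_s=z_s^+-z_s^-$, where $z_s^\pm=1_{\{i:\,v_s(i)=\pm1\}}+e_d$. Then $\mathcal W$ is a combination of $2q\le R$ mode-2 atoms. In a linear combination of the $z_s^\pm$, the reserved coordinates equal the coefficients, and coordinate $d$ equals their sum. These vectors are therefore independent and rigid. Lemma 1(b) gives an identifiable tensor, at the cost of a smaller $c$. If the three weight functions agree, permuting the modes puts this tensor in $\Sigma_R^1$. ∎

### C. Proof of Theorem 2

**Lower bound.** Let $r$ be the largest integer with $r\le R$ and $2^r\le d/128$. Then $r\ge2$ and $2^r\ge2^R/256$. Put $m=2^r-2$. Let $s\ge2$ be the largest even integer not exceeding $\sqrt{d/(32m)}$, and put $\ell=ms$. Then
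$$
32s\ell\le d,\qquad c\sqrt{2^Rd}\le\ell\le d/64. \tag{7}
$$

The increments $\beta_i=\varphi(i)-\varphi(i-1)$ are nonnegative and nonincreasing. For $i>d/2$ they are at most $2\varphi(d)/d$. There are at least $d/(4\ell)$ disjoint intervals $I=\{t+1,\dots,t+\ell\}\subseteq[d]$ with $t\ge d/2$. One of them must satisfy
$$
\beta_{t+1}-\beta_{t+\ell}\le8\ell\varphi(d)/d^2. \tag{8}
$$
Fix this interval. Put $y_j=1_{[t+js]}$ for $0\le j\le m$, and $b=\sum_jy_j$. Let $\mathcal W=b\otimes u\otimes w$ for any unit vectors $u,w$.

The nonzero entries of $b$ take exactly the values $1,\dots,2^r-1$. Binary expansion writes $\mathcal W$ as a combination of $r$ mode-1 atoms. The rows of the Boolean factor matrix include all standard basis vectors and the all-ones vector. Its columns are therefore independent and rigid.

The vector $\beta$ lies in $K_1$, and $\beta\cdot y_j=\varphi(|y_j|)$ for all $j$. So $b=\sum_jy_j$ is a cheapest representation. Let $\mathcal G\in\mathsf N(\mathcal W)$, with $\lambda,\alpha,H$ as in Lemma 2. Then
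$$\alpha\cdot y_j=\lambda\varphi(|y_j|),\qquad H^\top y_j=0.$$

For $1\le j\le m$, let $I_j$ be the support of $y_j-y_{j-1}$. Let $H_{I_j}$ be the submatrix of $H$ with rows in $I_j$. These rows sum to zero. Let $z$ be $y_{j-1}$ plus the indicator of a uniformly random half of $I_j$. Two distinct elements both lie in that half with a probability $\theta\le1/4$. Therefore
$$
\mathbb E\|H^\top z\|^2=(\tfrac12-\theta)\|H_{I_j}\|^2\ge\tfrac14\|H_{I_j}\|^2 .
$$

We also have $\mathbb E\,\alpha\cdot z=\lambda\bar\varphi$, where $\bar\varphi=\frac12\big(\varphi(|y_{j-1}|)+\varphi(|y_j|)\big)$. Let $\Delta_j$ be the difference between the first and last entries of $\beta$ on $I_j$. Then $0\le\varphi(|z|)-\bar\varphi\le s\Delta_j/4$. Averaging (2) and applying Jensen's inequality gives
$$
\tfrac14\|H_{I_j}\|^2\le\lambda^2\big(\varphi(|z|)^2-\bar\varphi^2\big)\le\tfrac12\lambda^2\varphi(d)\,s\Delta_j .
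$$
Summing over $j$ and using (8), we obtain $\|H_I\|^2\le16\lambda^2\varphi(d)^2s\ell/d^2$.

On the other hand, concavity gives
$$
a:=\frac{\alpha\cdot y_0}{\sqrt t}=\frac{\lambda\varphi(t)}{\sqrt t}\ge\frac{\lambda\varphi(d)\sqrt t}{d}\ge\frac{\lambda\varphi(d)}{\sqrt{2d}} .
$$
With (7), this shows that $\|H_I\|\le a$ for every $\mathcal G\in\mathsf N(\mathcal W)$.

The quantities $a$ and $H_I$ are the components of $\mathcal G$ in two orthogonal subspaces, of dimensions $1$ and $\ell(d-1)$. Let $g$ and $g_I$ be the corresponding components of $\mathcal E$. Then
$$\|g_I\|\le\|g_I-H_I\|+|a-g|+|g|,$$
so $\|g_I\|^2\le3\|\mathcal E-\mathcal G\|^2+3g^2$. Minimizing over $\mathcal G$ and taking expectations gives
$$\delta(\mathcal W)\ge\ell(d-1)/3-1\ge c\,2^{R/2}d^{3/2}.$$
Lemma 1(b) completes the proof of (a).

**Upper bound.** Let $\omega_1(z)=\sqrt{|z|}$ and $0\ne\mathcal W\in\Sigma^1_R$. Let $U$ and $V$ be the spans of the real factors in modes 2 and 3. The Boolean factors partition $[d]$ into at most $2^R$ cells on which all of them are constant. Let $F_0$ be the space of vectors that are constant on these cells.

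Choose $\mathcal G_0$ with $\|\mathcal G_0\|^*_\omega\le1$ and $\langle\mathcal G_0,\mathcal W\rangle=\|\mathcal W\|_\omega$. We may assume $\mathcal G_0\in F_0\otimes U\otimes V$. Indeed, projection onto this space fixes $\mathcal W$. It does not increase the dual norm, because projection onto $F_0$ is an average of permutations.

Let $\alpha\in K_1\cap F_0$. Each cell contributes at most $1$ to $\|\alpha\|^2$. Also, the $j$th largest positive entry of $\alpha$ or of $-\alpha$ is at most $j^{-1/2}$. Thus $\|\alpha\|^2\le\min\{2^R,\,2+2\ln d\}\le CL$. Expanding $\mathcal G_0$ in orthonormal bases of $U$ and $V$ gives
$$
\|\mathcal G_0\|^2\le CR^2L. \tag{9}
$$

Fix an integer $1\le s\le d$, and split every cell with fewer than $s$ elements into singletons. Let $F\supseteq F_0$ be the space of vectors constant on the new cells. Then $\dim F\le2^Rs$.

For $z\in\mathbb B$, let $n=|z|$, let $\bar z$ be the projection of $z$ onto $F$, and put $\eta=\|z-\bar z\|/\sqrt n\le1$. Set $h=\sqrt{s/(16d)}\le1/4$. We claim that
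$$
\|\mathcal G_0\times_1z\|_{\rm op}\le\sqrt n\,(1-2h^2\eta^2). \tag{10}
$$
To see this, take $t$ uniform on $[0,1]$, and let $n_t$ be the size of the level set $\{i:\bar z_i>t\}$. The indicator of this set has mean $\bar z$. So $\mathbb En_t=n$, and
$$\|\mathcal G_0\times_1z\|_{\rm op}=\|\mathcal G_0\times_1\bar z\|_{\rm op}\le\mathbb E\sqrt{n_t}.$$
Furthermore,
$$
\sqrt n-\mathbb E\sqrt{n_t}=\frac{\mathbb E(\sqrt{n_t}-\sqrt n)^2}{2\sqrt n}\ge\frac{\operatorname{Var}n_t}{8d\sqrt n}.
$$
Write $\bar z_P$ for the value of $\bar z$ on a new cell $P$. The events $\{\bar z_P>t\}$ are nested, so their covariances are nonnegative. Singletons have $\bar z_P\in\{0,1\}$, and all other cells have at least $s$ elements. Hence
$$
\operatorname{Var}n_t\ge\sum_P|P|^2\bar z_P(1-\bar z_P)\ge s\sum_P|P|\,\bar z_P(1-\bar z_P)=s\,\|z-\bar z\|^2 .
$$
This proves (10).

Let $\mathcal H$ be the projection of $\mathcal E$ onto
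$$
T^\perp:=(\mathbb R^d\otimes U^\perp\otimes V^\perp)\oplus(F^\perp\otimes U^\perp\otimes V)\oplus(F^\perp\otimes U\otimes V^\perp).
$$
The orthogonal complement $T$ contains $\mathcal W$, and $\dim T\le R^2d+2Rd\dim F$. Let $\Gamma$ be the maximum of $\mathcal E(x,u,w)$ over unit vectors. By [5, Lemma 7] and Gaussian concentration, $\mathbb E\Gamma^2\le Cd$.

For unit vectors $u,w$, put $\hat u=(\|P_Uu\|,\|P_{U^\perp}u\|)^\top$ and $\hat w=(\|P_Vw\|,\|P_{V^\perp}w\|)^\top$. Use (10) for $\mathcal G_0$, and bound each of the three parts of $\mathcal H$ using $\Gamma$. This gives
$$
\frac1{\sqrt n}\Big|\Big(\mathcal G_0+\frac h\Gamma\mathcal H\Big)(z,u,w)\Big|\le\hat u^\top M\hat w,\qquad M=\begin{pmatrix}1-2h^2\eta^2&h\eta\\h\eta&h\end{pmatrix}.
$$
The matrix $M$ is symmetric with nonnegative entries. Since $h\le1/2$, the matrix $I-M$ is positive semidefinite. So $\|M\|_{\rm op}\le1$.

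As $\langle\mathcal H,\mathcal W\rangle=0$, it follows that $(\Gamma/h)\mathcal G_0+\mathcal H\in\mathsf N(\mathcal W)$. Therefore
$$
\delta(\mathcal W)\le2\dim T+Cd\,h^{-2}\|\mathcal G_0\|^2 . \tag{11}
$$
By (9), the right side is at most $C\,(R^2d+R\,2^Rsd+R^2Ld^2/s)$. Take $s=\lceil L\sqrt{d/2^R}\,\rceil$, which is at most $d$. Since $R\le L$, we obtain $\delta(\mathcal W)\le CL^22^{R/2}d^{3/2}$.

For an arbitrary tensor of CP rank at most $r$, repeat the argument with $F_0=F=\mathbb R^d$. Now $\eta=0$ for every $z$, so (10) holds with $h=1/2$. Here $\dim T\le2rd^2$. Each mode-1 slice of $\mathcal G_0$ has rank at most $r$ and operator norm at most $1$, so $\|\mathcal G_0\|^2\le rd$. Then (11) gives $\delta(\mathcal W)\le Crd^2$. ∎

Two comparisons made in the text also follow from (11).

- *Tensor nuclear norm.* Take $F_0=F$ to be the span of the mode-1 factors, and let $z$ range over unit vectors. Since $\|\bar z\|\le1-\eta^2/2$, (10) holds with $n=1$ and $h=1/2$. With $\|\mathcal G_0\|^2\le R^2$, we get $\delta\le CR^2d$.
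- *A single normalized mode-1 atom.* Take $\mathcal G_0=\mathcal W/\|\mathcal W\|$, and let $F$ be the span of its Boolean factor. The same inequality gives (10) with $h=1/2$, so $\delta\le Cd$ for the one-mode norm with $\omega_1(z)=\sqrt{|z|}$.

### D. Proof of Theorem 3

(a) We first choose unit vectors $u,w$ such that Lemma 2 applies to $b\otimes u\otimes w$ for every $b$. For a one-mode norm, any unit vectors will do. In general, let $\rho_n=\max_{\beta\in K_n}\|\beta\|$, and relabel the modes so that $\rho_1$ is smallest. No relabeling is needed if the three weight functions agree. Let $u$ and $w$ be the directions of longest vectors of $K_2$ and $K_3$. Then $N_2^*(u)$ and $N_3^*(w)$ are at most $1/\rho_1$. So (1) holds with $q=1$ for every $\beta\in K_1$.

Let $r$ be the largest integer with $r\le R$ and $2^r\le16d$. Let $Z$ be uniform in $\{0,1\}^{d\times r}$, with columns $z_j$. Put $b=\sum_{j\le r}2^{j-1}z_j$ and $\mathcal W=b\otimes u\otimes w$.

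We check that the columns of $Z$ are independent and rigid with probability $1-o(1)$. Each row leaves a given proper subspace of $\mathbb R^r$ with probability at least $1/2$. Hence $Z$ has rank below $r$ with probability at most $d^r2^{-d}$.

Suppose that $Z$ has rank $r$, and that $Z\xi$ is Boolean for some $\xi\notin\{0,e_1,\dots,e_r\}$. Then $\xi$ is determined by $r$ independent rows and the Boolean values on them. There are at most $(2d)^r$ choices of row indices and values. For such a $\xi$, the quadratic polynomial $(\xi\cdot x)(\xi\cdot x-1)$ does not vanish identically on $\{0,1\}^r$. It is therefore nonzero on at least a quarter of that cube. The remaining $d-r$ rows must all be zeros of it. So rigidity fails with probability at most $d^r2^{-d}+(2d)^r(3/4)^{d-r}=o(1)$.

The vector $b$ is uniform in $\{0,\dots,2^r-1\}^d$. If $r\ge5$, Lemma 3 with $k=2^{r-5}$ gives $\kappa(b)>2^{r-5}$ with probability at least $1-0.9^d$. If $r<5$, the same inequality holds for every $b\ne0$. Thus some $Z$ has independent and rigid columns and, by (3),
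$$\delta(\mathcal W)>(d-1)\,2^{r-5}\ge(d-1)\min\{2^{R-5},d/4\}.$$
Lemma 1(b) now gives an identifiable tensor with the required bound.

(b) Let $r$ satisfy $8d<2^r\le16d$. If $R<r$, then $R=O(\log d)$, and part (a) gives $\delta(\mathcal W)\ge(d-1)d/32\ge cRd^2/\log d$.

Otherwise put $q=\lfloor R/r\rfloor\le d$. By Lemma 3 there is a combination $b$ of $r$ Boolean vectors with $\kappa(b)>d/4$. The tensor $\mathcal W=\sum_{s\le q}b\otimes e_s\otimes e_s$ lies in $\Sigma_R^1$. By (3),
$$\delta(\mathcal W)\ge q(d-1)d/4\ge cRd^2/\log d. \qquad ∎$$
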